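# Anomaly-Free Approximation Is Harder Than Approximation Unless NP = RP: Limits of Solver Enhancement and Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial optimization (CO) solver has an *anomaly* when adding constraints lowers the cost of the solution it returns. Anomalies have been known since Graham's work on list scheduling, and recent methods attack and enhance solvers by searching for them. We ask whether an efficient, nearly optimal solver can always be replaced by a comparably accurate efficient solver without anomalies. Unless NP = RP, it cannot, even if the replacement is designed from scratch. We construct instance classes, closed under adding and removing $N$ designated constraints, on which the following hold under this assumption.

- For unit-time DAG scheduling, makespan OPT + 1 is attainable in polynomial time. Yet every polynomial-time scheduler with a constant ratio below 4/3 and polynomially bounded makespan has anomalies.
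- For vertex cover on $n$ vertices, OPT + 1 is attainable, but OPT + $n^{1-\varepsilon}$ is not attainable without anomalies.
- For a purpose-built problem, removing anomalies raises the ratio from $\alpha$ to more than $\alpha^{N^{1-\varepsilon}}$, with random costs measured by their geometric mean. Ratio $\alpha^{N+1}$ always suffices for a deterministic solver whose costs can be padded.
- For another such problem, ratio $1+o(1)$ is attainable and one constraint moves the optimum by at most 2. Yet every polynomial-time constant-ratio solver has instances where one added constraint lowers its expected cost by $N^{1-\varepsilon}$.

The classes are defined by a promise on the fixed part of the instance. The promise can be removed if UP ⊄ RP.

## 1 Introduction

Combinatorial optimization (CO) obeys a simple rule: adding constraints cannot lower the optimal cost. Practical solvers often break this rule. Graham [10] showed in 1966 that removing precedence constraints can lengthen a list schedule by a factor close to 2, and called such behavior an anomaly.

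Recent work on solver robustness relies on the same effect. ROCO [14] attacks a solver by relaxing an instance until the solver does worse. In the other direction, [21] learns instance modifications that help a heuristic. The study [1] samples instances with extra constraints and keeps the best solution found. It also uses randomized smoothing [5] to bound how far the distribution of the cost can move. These results leave open whether anomalies are a defect of present solvers or a consequence of running in polynomial time.

NP-hardness alone does not answer this question. Many approximation algorithms are analyzed against a monotone bound, and padding their cost up to that bound removes all anomalies. The natural case to examine is therefore a class on which some efficient solver is almost exact for *every* choice of constraints. Its anomalies are tiny, and one might expect to remove them at a tiny price. Known lower bounds for restoring monotonicity [2; 9] count oracle queries, so they do not apply to a designer who can read the instance and the solver's code.

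We show that the price can be nearly the largest possible, for every polynomial-time method. **Our contributions, for promise classes and assuming NP ≠ RP, are:**

**1) A separation.** Removing anomalies can raise the approximation ratio from $\alpha$ to $\alpha^{N^{1-\varepsilon}}$, which nearly matches a padding argument (Sec. 3.2). The same construction limits certificates on a solver's cost (Sec. 3.3).

**2) A technique.** We turn a formula into an efficiently computable function that is monotone if the formula is unsatisfiable and far from monotone otherwise. An accurate solver with small anomalies can then discard wrong partial assignments (Sec. 3.1).

**3) Standard tasks.** The separation occurs in Graham's scheduling model and in vertex cover, on classes solvable to within one unit. For the scheduling class we determine the exact trade-off between ratio and anomaly size (Sec. 4).

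## 2 Preliminaries and Related Work

Appendix A discusses earlier work and the origin of the ideas we use. The closest results are the oracle lower bounds [2; 9] and the framework of [1], whose instance notation we adopt.

### 2.1 Hardness Tools

We rely on two hardness results. Let $d(B)$ be the minimum weight of a nonzero word in a linear code $B$, with $d(\{0\})=\infty$.

**Fact 2.1** (Hair and Sahai [11, Theorem 1.6]). *For every fixed $0<\eta<1$, a deterministic polynomial-time algorithm maps a 3-CNF formula $\varphi$ to a binary linear code $B$ of length $n_0$ and an integer $R\ge1$. If $\varphi$ is satisfiable then $d(B)\le R$. Otherwise $d(B)>n_0^{1-\eta}R$.*

**Fact 2.2** (Valiant and Vazirani [19]). *If a randomized polynomial-time algorithm finds, with probability at least 1/2, the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.*

### 2.2 CO Problem Setting and Anomalies

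An instance $Q_H=(H,S)$ has a fixed part $S$ and a vector $H\in\{0,1\}^N$ that marks which optional constraints are present. We write $|H|$ for their number.

A *tightening problem* specifies a set of permitted fixed parts, and allows every $H$ with each of them. Its feasible sets satisfy
$$H\le H'\ \Longrightarrow\ \emptyset\ne\mathcal X(Q_{H'})\subseteq\mathcal X(Q_H).$$
The cost of a solution is positive and does not depend on $H$. Feasibility and cost are computable in polynomial time. The optimal cost $\mathrm{OPT}(H)$ is nondecreasing in $H$.

A *solver* $f$ is a possibly randomized polynomial-time algorithm that always returns a feasible solution. Let $c_f(H)$ be the cost of that solution.

- The solver has *ratio* $\rho$ if $\mathbb E\,c_f(H)\le\rho\,\mathrm{OPT}(H)$ on all instances.
- An *anomaly* is a pair $H\le H'$, with the same $S$, such that $\mathbb E\,c_f(H)>\mathbb E\,c_f(H')$. Its *size* is the difference.

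Adding the constraints of $H'-H$ one at a time shows that every anomaly contains an anomaly with a single added constraint.

## 3 Methodology

Sec. 3.1 builds the hard instances and states a trade-off between accuracy and anomalies. Secs. 3.2 and 3.3 apply it to enhancement and certification. The proofs are in Appendix C.

### 3.1 Hard Instances from Decodable Codes

Fix $0<\tau\le1/10$. Throughout, $s\ge2$ bounds the length of the formulas considered.

**Lemma 3.1 (Short Word or Efficient Decoding).** *There are integers $\nu,k,W$ with*
$$s\le k\le\nu^{\tau},\qquad \nu^{1-\tau}\le W\le\nu\le\mathrm{poly}(s).$$
*They are powers of two and are efficiently computable from $s$. From a 3-CNF formula $\varphi$ of length at most $s$, one can construct in polynomial time a linear code $C\subseteq\mathbb F_2^{\nu}$, a nonzero linear map $\sigma:C\to\mathbb F_2$, and a polynomial-time decoder, such that:*

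1. *If $\varphi$ is satisfiable, some $e\in C$ has weight at most $k$ and $\sigma(e)=1$.*
2. *If $\varphi$ is unsatisfiable, then $d(C)>W$, and the decoder recovers any $y\in C$ from any word within distance $W$ of $y$.*

**The block of a formula.** Put $C_0=\ker\sigma$, $L=k^2$ and $T=2L\nu+W$. Note that $2L\le W$. Choose a *height* $D\in\{1,W/2\}$.

The optional constraints form groups $1,\dots,\nu$ of size $2L$ and a group $0$ of size $T$. For $1\le i\le\nu$, let $u_i(H)$ be the parity of the number of constraints present in group $i$. Let $r(H)=T-|H|$.

A block solution is a pair $(p,y)\in\{0,\dots,D\}\times C_0$ with *price* $p$. It is feasible if
$$p=D\qquad\text{or}\qquad \min\{W,\operatorname{dist}(u(H),y)\}\le r(H)+p. \tag{1}$$
Let $\lambda(H)$ be the least feasible price.

**Lemma 3.2 (Block Properties).**

1. *The feasible set shrinks as $H$ grows, and one constraint changes $\lambda$ by at most 2. The pair $(0,0)$ is feasible at $H=0$.*
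2. *A deterministic polynomial-time algorithm finds a feasible pair. If $\varphi$ is unsatisfiable, its price is $\lambda(H)$ for every $H$.*
3. *There is a set $\Omega$ of block inputs, half with label $b=0$ and half with label $b=1$. A uniform element and its label can be sampled in polynomial time. Label 0 implies $\lambda=0$. If $\varphi$ is unsatisfiable, label 1 implies $\lambda=D$.*
4. *If $\varphi$ is satisfiable, $\Omega$ contains at least $(\frac12-\frac1s)|\Omega|$ disjoint pairs $\omega\le\omega'$ with $b(\omega)=1$, $b(\omega')=0$ and $|\omega'-\omega|\le k$.*

**Combining blocks.** Fix an integer $d\ge1$ and let $m=s^d$. A fixed part $S$ consists of $s$ and formulas $\varphi_1,\dots,\varphi_m$ of length at most $s$. It is *admissible* if at most one of them is satisfiable. This is the only promise we use, and it does not involve $H$.

Give each formula its own block, write $H=(H_1,\dots,H_m)$, and define the *level*
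$$\ell(H)=\frac1D\sum_{j=1}^m\lambda_j(H_j)\in[0,m].$$
Define $\tilde\ell(H)$ in the same way from the prices found in Lemma 3.2(2). At most one block is solved suboptimally, so
$$\ell(H)\le\tilde\ell(H)\le\ell(H)+1\qquad\text{for all }H. \tag{2}$$

Thus $\tilde\ell$ is accurate and has anomalies of size at most 1. The constant $m$ has no anomalies but has error up to $m$. The next theorem says that no efficient method improves on a weighted average of these two.

**Theorem 3.3 (Accuracy versus Anomalies).** *Fix constants $\rho\ge1$ and $a,\beta\ge0$ with $a+\beta<1$. Consider a randomized polynomial-time algorithm that maps $(H,S)$ to a number of absolute value at most $\mathrm{poly}(s)$, with mean $g(H)$. Suppose that for all admissible $S$ with $s$ large enough,*

- *(i) $\ell(H)\le g(H)\le\rho\,\ell(H)+\beta m$ for all $H$, and*
- *(ii) $g(H')\ge g(H)-a$ whenever $H\le H'$ and $|H'-H|\le k$.*

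*Then NP = RP.*

All problems below have the admissible lists as their fixed parts. Appendix D removes the promise under the assumption UP ⊄ RP.

### 3.2 Limits of Robustness Enhancement

We begin with what is always achievable.

**Proposition 3.4 (Padding).** *Let $f$ be a deterministic solver with ratio $\alpha$ for a tightening problem. Then $c_f(H)\le\alpha\,c_f(H')$ for $H\le H'$. If solutions can be efficiently padded to any larger rational cost, there is an anomaly-free solver with ratio $\alpha^{N+1}$.*

Both bounds are nearly optimal on a single problem. Its costs span an exponential range, so we measure a random cost by its geometric mean $\bar c_f(H)=\exp\mathbb E\ln c_f(H)$. For a deterministic solver this is just the cost.

**Theorem 3.5 (Price of Removing Anomalies).** *Fix $0<\varepsilon<1$ and an efficiently computable rational $\alpha=\alpha(N)\ge1+1/N$. There is a tightening problem, with paddable costs and a promise on $S$, such that:*

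1. *It has a deterministic solver with ratio $\alpha$.*
2. *Unless NP = RP, every solver $f$ with $\bar c_f\le\alpha^{N^{1-\varepsilon}}\mathrm{OPT}$ has, for infinitely many $S$, a pair $H\le H'$ with*
$$|H'-H|\le N^{\varepsilon}\qquad\text{and}\qquad \bar c_f(H)>\alpha^{1-\varepsilon}\,\bar c_f(H').$$

For example, a deterministic ratio of $1+O(1/N)$ can always be padded to a constant ratio without anomalies. A ratio of $1+N^{-0.99}$ can already require ratio $\exp(N^{\Omega(1)})$.

Enhancing a solver with a polynomial sampling budget, as in [1], gives another solver that is at least as accurate. The theorem applies to it as well. On this problem, no polynomial amount of enhancement exhausts the tighter instances that yield better solutions.

### 3.3 Limits of Robustness Certification

With the larger height, anomalies become far greater than any change in the optimum.

**Theorem 3.6 (Large Anomalies from One Constraint).** *For every $0<\varepsilon<1$ there is a tightening problem, with costs in $[1,N]$ and a promise on $S$, such that:*

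1. *One constraint changes OPT by at most 2, and a deterministic solver has ratio $1+o(1)$.*
2. *Unless NP = RP, every solver with constant ratio has, for infinitely many $S$, an anomaly of size at least $N^{1-\varepsilon}$ caused by a single added constraint.*

*Part 2 also holds for any efficiently samplable number in $[0,N]$ whose mean is within a constant factor of OPT.*

The 1-Wasserstein distance between two distributions is at least the difference of their means. A sound certificate of the kind studied in [1] must therefore report at least $N^{1-\varepsilon}$ for one flip on these instances, as long as the smoothed cost stays within a constant factor of OPT. An exact solver would admit the certificate 2.

## 4 Application to CO Tasks

We now realize the level function in two tasks from [1], defined in Appendix B. In each class, designated arcs or edges are optional and the rest are fixed.

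**Task I: Directed Acyclic Graph Scheduling.** We use $n$ unit-time jobs on identical machines. Schedulers must output makespans bounded by a polynomial in $n$. This holds, for instance, if they never leave all machines idle.

**Theorem 4.1 (Scheduling Anomalies Are Unavoidable).** *For every $0<\varepsilon<1$ there is a promise class of such instances, closed under adding and removing its optional arcs, on which $\mathrm{OPT}\ge n^{1-\varepsilon}$ and:*

1. *A deterministic solver attains makespan at most $\mathrm{OPT}+1$.*
2. *Let $1\le\rho<4/3$ and $0\le a<4-3\rho$. Unless NP = RP, every solver with ratio $\rho$ and polynomially bounded makespan has anomalies of size greater than $a$ on infinitely many instances.*
3. *For every rational $1\le\rho\le4/3$, a deterministic solver attains makespan at most $\rho\,\mathrm{OPT}+1$ with anomalies of size at most $4-3\rho$.*

Some restriction on $\rho$ is needed for every class. On $M$ machines, a list schedule ends by time $n/M$ plus the length of the longest chain [10]. This bound is monotone and at most $2\,\mathrm{OPT}$, so inserting idle time gives an anomaly-free solver with ratio 2.

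**Task II: Minimum Vertex Cover.** Here $n$ is the number of vertices.

**Theorem 4.2 (Vertex Cover Anomalies Are Unavoidable).** *For every $0<\varepsilon<1$ there is a promise class of graphs, closed under adding and removing its optional edges, on which:*

1. *A deterministic solver finds a cover of size at most $\mathrm{OPT}+1$.*
2. *Unless NP = RP, every solver with expected cost at most $\mathrm{OPT}+n^{1-\varepsilon}$ has anomalies of size greater than $1-\varepsilon$ on infinitely many instances.*

## 5 Conclusion and Outlook

Unless NP = RP, an efficient solver can be within one unit of optimal on a whole class while every efficient anomaly-free solver is far from optimal there. Some of the behavior exposed by attacks and used by enhancement therefore cannot be designed away.

Our results concern the worst case over classes built by reductions, and make no claim about benchmark instances. For scheduling on general classes, we leave open the range of ratios between 4/3 and 2. For vertex cover, we do not obtain a constant-factor separation.

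## A Related Work

### A.1 Anomalies and Monotonicity

The anomalies in [10; 14; 21; 1] belong to particular solvers. General lower bounds for restoring monotonicity are known in the oracle model. They cover local filters [2] and transformations that preserve expected quality [9]. There is a related oracle barrier for monotone allocation rules [4]. Our lower bounds apply to all polynomial-time algorithms on explicit instances, even though a solver with additive error one is available.

### A.2 Robustness of CO Solvers

Sensitivity lower bounds [20; 6] concern the distance between returned *solutions* and hold for unlimited computation. We study the *cost*. An exact solver has monotone cost, so the obstacle here has to be computational.

### A.3 Codes and Self-Reduction

Fact 2.1 is the deep ingredient of our proofs. It follows polynomial-factor hardness results of OpenAI and of Song for closest vector and nearest codeword problems; see [8; 11].

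Several other steps adapt known ideas:

- Decoding a product code by erasing suspicious lines is classical [7]. A similar idea makes secret sharing error-decodable [16].
- Adding $|H|$ to a Lipschitz function to make it monotone appears in [15].
- Pruning a self-reduction tree by discarding one candidate at a time comes from work on membership comparable sets [3; 17].
- The clique and scheduling gadgets are from [12; 13], with optional constraints added.

## B Formal Definitions of the CO Problems

**DAG scheduling.** The input is a directed acyclic graph on $n$ jobs and a number $M$ of machines. Job $v$ occupies an interval $[t_v,t_v+1)$ with $t_v\ge0$. An arc $(v,w)$ requires $t_w\ge t_v+1$, and at most $M$ jobs may run at once. The cost is $\max_v(t_v+1)$. Rounding all start times down preserves feasibility, so some optimal schedule uses integer slots.

**Minimum vertex cover.** The input is an undirected graph. A solution is a vertex set meeting every edge, and its cost is its size.

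In our classes, the names of jobs and vertices record $s$, their block, and its formula. Every solver can therefore read $S$ from the instance.

## C Proof Details of Theoretical Results

### C.1 Proof of Lemma 3.1

Choose an integer $q\ge3$ with $2q\le\tau(q+1)^2$ and $(q-1)(q-2)\ge(1-\tau)(q+1)^2$. Apply Fact 2.1 with $\eta=1/q$. Let $\Lambda=\mathrm{poly}(s)$ be a power of two that is at least $\max\{s,4\}$ and bounds the code length for all formulas of length at most $s$. Set
$$\nu=\Lambda^{(q+1)^2},\qquad k=\Lambda^{2q},\qquad W=\Lambda^{(q-1)(q-2)},\qquad K=\Lambda^{q-1}.$$
These satisfy the stated inequalities, and $W<(K/2)^{q-1}$.

**Normalization.** If $B=\{0\}$ or $R\ge n_0^{1/q}$, then $\varphi$ is satisfiable exactly when $B\ne\{0\}$. In that case take $R=1$, and replace $B$ by $\mathbb F_2^2$ if $\varphi$ is satisfiable and by $\{00,11\}$ otherwise. We may thus assume $B\ne\{0\}$ and $R<n_0^{1/q}$, which forces $n_0\ge2$.

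A tensor power raises length and minimum distance to the same power. Replace $B$ by its first tensor power of length at least $\Lambda^q$, and raise $R$ accordingly. Now
$$\Lambda^q\le n_0\le\Lambda^{q+1}\qquad\text{and}\qquad R<n_0^{1/q}\le\Lambda^2.$$
If $\varphi$ is satisfiable then $d(B)\le\Lambda^2$. Otherwise $d(B)>n_0^{1-1/q}\ge K$.

**The code.** Let $C$ be the direct sum of $n_0$ copies of $B^{\otimes q}$, padded with zero coordinates to length $\nu$. For $y=(y^{(1)},\dots,y^{(n_0)})$, put
$$\sigma(y)=\sum_{i=1}^{n_0}y^{(i)}_{i,\dots,i}.$$
Take a nonzero $x\in B$ of minimum weight and an index $i$ with $x_i=1$. Let $e$ equal $x^{\otimes q}$ in copy $i$ and zero elsewhere. Then $\sigma(e)=1$, so $\sigma\neq0$. The weight of $e$ is $d(B)^q$, which proves part 1.

**The decoder.** Suppose $d(B)>K$. Then $d(C)>K^q>W$. We show by induction on $j\le q$ that a word of $B^{\otimes j}$ can be recovered in polynomial time from $E$ erasures and $F$ errors whenever
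$$E+KF<K(K/2)^{j-1}. \tag{3}$$

For $j=1$ there are no errors and fewer than $K$ erasures, so Gaussian elimination suffices.

For $j>1$, process each line in the last direction. Erase the whole line if it has at least $K/2$ erasures or agrees with no word of $B$. Otherwise fill it in with an agreeing word.

Give each original erasure weight 1 and each original error weight $K$. An erased line had weight at least $K/2$. A wrongly filled line had more than $K/2$ errors, because $d(B)>K$, so it had weight at least $K^2/2$. If $E'$ lines are erased and $F'$ are wrongly filled, it follows that
$$E'+KF'\le\tfrac2K(E+KF).$$
Each slice with a fixed last coordinate meets every line once. It is a corrupted word of $B^{\otimes(j-1)}$ satisfying (3) for $j-1$, and we decode it recursively.

Since $W<(K/2)^{q-1}$, decoding each copy proves part 2. The procedure runs in polynomial time for every $\varphi$, reporting failure if a base case has no solution. ∎

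### C.2 Proof of Lemma 3.2

**Part 1.** Removing a constraint raises $r$ by 1 and changes at most one bit of $u$. It therefore preserves (1). Moreover,
$$\lambda(H)=\min\Big\{D,\ \max\big\{0,\ \min\{W,\operatorname{dist}(u(H),C_0)\}-r(H)\big\}\Big\}, \tag{4}$$
which changes by at most 2. Finally, $r(0)=T\ge W$.

**Part 2.** Run the decoder on $u(H)$. Use its output as $y$ if it lies in $C_0$, and use $y=0$ otherwise. Take the least $p$ satisfying (1).

Suppose $\varphi$ is unsatisfiable. If $\operatorname{dist}(u(H),C_0)\le W$, the decoder returns the nearest word of $C_0$. Otherwise every $y\in C_0$ gives the same value $W$ in (1). In both cases the price is optimal.

**Part 3.** Consider the tuples
$$(z,t)\in\{0,\dots,2L-1\}^{\nu}\times\{1,\dots,L\}\qquad\text{with } z\bmod2\in C.$$
Put $z_0=T-t-\sum_{i\ge1}z_i$, which lies in $[0,T]$. The input $\omega(z,t)$ contains the first $z_i$ constraints of group $i$, for $0\le i\le\nu$. It has $u(\omega)=z\bmod 2$ and $r(\omega)=t$. Distinct tuples give distinct inputs.

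Let $\Omega$ be the set of these inputs, with label $b=\sigma(z\bmod2)$. To sample uniformly, choose a uniform codeword. Then choose each $z_i$ among the $L$ values of the required parity, and choose $t$. The labels are balanced because $\sigma\ne0$.

If $b=0$, then $u(\omega)\in C_0$ and (4) gives $\lambda=0$. If $b=1$ and $\varphi$ is unsatisfiable, then $\operatorname{dist}(u(\omega),C_0)>W$. Since $W-t\ge W/2\ge D$, (4) gives $\lambda=D$.

**Part 4.** View the word $e$ of Lemma 3.1 as a 0/1 integer vector. Pair a tuple $(z,t)$ of label 1 with $(z+e,\ t-|e|)$. This keeps $z_0$ fixed, adds $|e|\le k$ constraints, and changes the label to 0. The map is injective, so the pairs are disjoint.

The new tuple is out of range only if $t\le|e|$, or if $z_i=2L-1$ for some $i$ in the support of $e$. Given the codeword, this has probability at most $2k/L\le2/s$. So at least $(1-2/s)|\Omega|/2$ pairs remain. ∎

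### C.3 Proof of Theorem 3.3

By increasing the constants slightly, assume that they are rational. Put $\gamma=(1-a-\beta)/20$. We first give a procedure that, for admissible $S$, outputs the index of an unsatisfiable formula.

**Two potentials.** For $\omega\in\Omega_1\times\dots\times\Omega_m$, write $b(\omega)=\sum_jb(\omega_j)$. Lemma 3.2(3) and admissibility give $\ell(\omega)\le b(\omega)\le\ell(\omega)+1$. Define
$$\Phi^+=g-\rho\,b,\qquad \Phi^-=b-g,\qquad \Delta^+=\rho-a,\qquad\Delta^-=1-a.$$
By (i), and because the labels are balanced,
$$\Phi^+\le\beta m,\qquad\Phi^-\le1,\qquad\mathbb E\Phi^++\mathbb E\Phi^-=(1-\rho)m/2. \tag{5}$$

Suppose $\varphi_j$ is satisfiable, and take a pair $\omega_j\le\omega_j'$ from Lemma 3.2(4). Fix the other blocks arbitrarily. Passing from $\omega_j$ to $\omega'_j$ lowers $b$ by 1, and by (ii) it lowers $g$ by at most $a$. Hence
$$\Phi^+\text{ rises by at least }\Delta^+,\qquad\Phi^-\text{ falls by at least }\Delta^-. \tag{6}$$

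Let $P=\mathrm{poly}(s)$ be an integer that bounds $\rho m$ plus the absolute value of the algorithm's output. Then $|\Phi^\pm|\le P$. By sampling and Hoeffding's inequality, we can estimate the mean of either potential, with any initial blocks fixed, to within $\gamma$. Each estimate takes polynomial time and fails with probability at most $2^{-s}$.

> **Algorithm 1: Discarding a formula.**
> For each $(\Phi,\Delta)\in\{(\Phi^+,\Delta^+),(\Phi^-,\Delta^-)\}$, start with no block fixed. For $j=1,\dots,m$:
>
> 1. Let $\psi(\omega_j)$ be the mean of $\Phi$ given $\omega_j$ and the fixed $\omega_1,\dots,\omega_{j-1}$.
> 2. Draw $s^2P$ uniform samples from $\Omega_j$. Estimate $\psi$ at each of them, and estimate $\mathbb E\psi$.
> 3. If some sample's estimate exceeds the estimate of $\mathbb E\psi$ by at least $\Delta/2-3\gamma$, fix $\omega_j$ to that sample. Otherwise output $j$ and stop.

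In the next two steps, assume that all estimates are accurate.

**Some index is output.** Each fixing raises the conditional mean of $\Phi$ by at least $\Delta/2-5\gamma$. If both passes finished, their final values would sum to at least
$$\frac{(1-\rho)m}2+m\Big(\frac{\Delta^++\Delta^-}2-10\gamma\Big)=m(1-a-10\gamma)=\beta m+10\gamma m.$$
For large $s$ this exceeds $\beta m+1$, contradicting (5).

**A satisfiable index is unlikely to be output.** Let $\varphi_j$ be satisfiable, and consider step $j$ of either pass. Put
$$\theta=\mathbb E\psi+\Delta/2-\gamma,\qquad\zeta=1/(sP).$$
We claim that $\Pr[\psi>\theta]\ge\zeta$ for large $s$. Suppose not.

Averaging (6) over the later blocks shows that each pair has a high end and a low end, whose $\psi$-values differ by at least $\Delta$. The low ends have total probability at least $\frac12-\frac1s$. Those whose high end exceeds $\theta$ have total probability less than $\zeta$. All other low ends satisfy $\psi\le\theta-\Delta$.

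Also $\theta\ge\mathbb E\psi$, so $\psi-\theta\le2P$ everywhere. Therefore
$$\frac\Delta2-\gamma=\mathbb E(\theta-\psi)\ \ge\ \Delta\Big(\frac12-\frac1s-\zeta\Big)-2P\zeta\ \ge\ \frac\Delta2-\frac{2\Delta+2}{s}.$$
This is false for large $s$, which proves the claim.

Except with probability $(1-\zeta)^{s^2P}\le2^{-s}$, some sample has $\psi>\theta$, and that sample passes the test in step 3. Altogether, Algorithm 1 outputs an unsatisfiable index except with probability $\mathrm{poly}(s)2^{-s}$.

**Finding a unique assignment.** Let $\varphi$ have exactly one satisfying assignment. Choose $s$ large enough for the above and at least the length of every restriction of $\varphi$.

Keep a list of fewer than $m$ distinct assignment prefixes of equal length, starting with the empty prefix. In each round, extend every prefix by both values of the next variable. While the list has at least $m$ entries, take $m$ of them and form the corresponding restrictions of $\varphi$. At most one restriction is satisfiable. Run Algorithm 1 on them and delete the prefix it names, aborting if it names none.

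There are polynomially many calls. With probability at least 1/2 all of them succeed, and the correct prefix is never deleted. Checking the final list then finds the assignment. Fact 2.2 gives NP = RP. ∎

### C.4 Proofs of Proposition 3.4 and Theorem 3.5

**Proposition 3.4.** For $H\le H'$,
$$c_f(H)\le\alpha\,\mathrm{OPT}(H)\le\alpha\,\mathrm{OPT}(H')\le\alpha\,c_f(H').$$
Hence $\alpha^{|H|}c_f(H)$ is nondecreasing and at most $\alpha^{N+1}\mathrm{OPT}(H)$. Pad the solution to this cost. ∎

**Choice of $d$.** For Theorems 3.5, 4.1 and 4.2, take $\tau=1/10$ and $D=1$. There is a constant $c\ge1$, independent of $d$, such that $s^c$ bounds $k$ and the number of optional constraints, jobs or vertices per block. Set $d=\lceil2c/\varepsilon\rceil$. For $Z=N$ or $Z=n$ we have $m\le Z\le ms^c$, so
$$Z^{1-\varepsilon}\le ms^cm^{-\varepsilon}\le m/s,\qquad k\le Z^\varepsilon. \tag{7}$$

**Theorem 3.5.** A solution consists of a feasible pair $(p_j,y_j)$ for each block and a declared rational cost of at least $\alpha^{\sum_jp_j}$. This is a tightening problem with $\mathrm{OPT}=\alpha^\ell$. Part 1 follows from (2).

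Suppose $f$ violates part 2. Run it and output $\log_\alpha c_f(H)$, rounded upward with error at most $\varepsilon/4$. This number is polynomially bounded, since $\alpha\ge1+1/N$ and the cost has polynomially many bits.

By (7), its mean satisfies (i) with $\rho=1$ and $\beta=\varepsilon/2$ for large $s$. It satisfies (ii) with $a=1-3\varepsilon/4$. Since $a+\beta<1$, Theorem 3.3 gives NP = RP. ∎

### C.5 Proof of Theorem 3.6

Take $\tau=\varepsilon/10$, $D=W/2$ and $m=s^2$. A solution consists of a feasible pair for each block and costs $Ds+\sum_jp_j$. All costs lie between 1 and $Wm\le N$, and $\mathrm{OPT}=D(s+\ell)$. Lemma 3.2(1) and (2) give part 1, with ratio $1+1/s$.

Let $Y(H)\in[0,N]$ be efficiently samplable, with $\mathrm{OPT}/A\le\mathbb EY\le A\cdot\mathrm{OPT}$ for a constant integer $A\ge1$. The cost of a constant-ratio solver is a special case. Then $g=A\,\mathbb EY/D-s$ satisfies (i) with $\rho=A^2$ and $\beta=1/4$ for large $s$.

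Unless NP = RP, condition (ii) with $a=1/2$ fails for infinitely many $S$. For these, adding at most $k$ constraints lowers $\mathbb EY$ by more than $W/(4A)$. One of the additions lowers it by more than
$$\frac W{4Ak}\ge\frac{\nu^{1-2\tau}}{4A}.$$
Finally, $N=s^2(4L\nu+W)\le5\nu^{1+4\tau}$, so $N^{1-\varepsilon}\le5\nu^{1-6\tau}$. The drop exceeds this for large $s$. ∎

### C.6 Proofs of Theorems 4.1 and 4.2

**Lemma C.1.** *For a block of height 1, one can construct in polynomial time a graph $\Gamma=(V,E)$ with clique number $\kappa\ge3$, and distinct vertices $v_i$ indexed by the optional constraints, such that*
$$\lambda(H)=0\iff\Gamma\text{ has a }\kappa\text{-clique avoiding }\{v_i:H_i=1\}.$$
*A feasible pair of price 0 can be converted efficiently into such a clique.*

*Proof.* Encode the feasibility check for price 0 as a 3-CNF formula $\chi(h,w)$. For each block input $h$, it is satisfiable in $w$ exactly when $\lambda(h)=0$, and a feasible pair of price 0 yields a satisfying $w$. Add the clauses $h_i\vee\neg h_i$.

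Let $\kappa$ be the number of clauses. Following [12], take one vertex for each occurrence of a literal. Join two occurrences if they lie in different clauses and are not complementary. Let $v_i$ be the occurrence of $\neg h_i$ in its added clause.

No clique has more than $\kappa$ vertices, and a $\kappa$-clique selects consistent literals satisfying all clauses. If it avoids the $v_i$ with $H_i=1$, it yields some $h\ge H$ with $\lambda(h)=0$. Then $\lambda(H)=0$ by monotonicity.

Conversely, a satisfying assignment with $h=H$ gives such a clique by choosing one true literal per clause. Since $\lambda(0)=0$, the clique number is exactly $\kappa$. ∎

**Theorem 4.1.** Let the number of machines $M$ be one more than the largest value of $|V|+|E|$ over the blocks. Put $\kappa'=\binom\kappa2$, so that $\kappa\le\kappa'\le|E|$.

Following [13], each block has one job per vertex and one job per edge. An edge job is preceded by its two endpoints. Add three nonempty sets of filler jobs, of sizes
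$$|J_1|=M-\kappa,\qquad|J_2|=M-|V|+\kappa-\kappa',\qquad|J_3|=M-|E|+\kappa'.$$
All of $J_1$ precedes all of $J_2$, which precedes all of $J_3$. The block has $3M$ jobs. Optional arc $i$ runs from a fixed job of $J_1$ to $v_i$.

In a three-slot schedule every slot is full, and $J_t$ occupies slot $t$. Slot 1 therefore contains $\kappa$ vertex jobs, none of which is a $v_i$ with $H_i=1$. Slot 2 must contain at least $\kappa'$ edge jobs, so these $\kappa$ vertices form a clique.

Conversely, such a clique gives a three-slot schedule. Alongside the fillers, run the clique's vertices first, then its edges and the other vertices, and then the remaining edges. The four-slot schedule $J_1;\ J_2\cup V;\ J_3;\ E$ is feasible for every $H$. Thus the block has optimal makespan $3+\lambda$.

Make every job of block $j$ precede every job of block $j+1$. Then $\mathrm{OPT}=3m+\ell$, which is at least $n^{1-\varepsilon}$ by (7).

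*Part 1.* Use three slots for each block where Lemma 3.2(2) finds price 0, and four slots elsewhere. The makespan is $3m+\tilde\ell\le\mathrm{OPT}+1$.

*Part 2.* For a solver $f$ with ratio $\rho$, the function $g=\mathbb E\,c_f-3m$ satisfies (i) with $\beta=3(\rho-1)$. The condition $a<4-3\rho$ is exactly $a+\beta<1$. Apply Theorem 3.3.

*Part 3.* Put $\mu=4-3\rho$, and delay the schedule of part 1 by $(1-\mu)(m-\tilde\ell)$. Its makespan becomes $3\rho m+\mu\tilde\ell\le\rho\,\mathrm{OPT}+1$. By (2) and the monotonicity of $\ell$, we have $\tilde\ell(H)\le\tilde\ell(H')+1$ for $H\le H'$. Anomalies therefore have size at most $\mu$. ∎

**Theorem 4.2.** For each block, take the complement of $\Gamma$ and one new vertex $o$. Optional edge $i$ joins $o$ to $v_i$.

An independent set of size $\kappa+1$ consists of $o$ and a $\kappa$-clique of $\Gamma$ avoiding the $v_i$ with $H_i=1$. No larger independent set exists. One of size $\kappa$ is always available, by converting the pair $(0,0)$ at $H=0$. So the minimum cover of the block has size $|V|-\kappa+\lambda$.

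For the disjoint union of the blocks, $\mathrm{OPT}=U+\ell$, where $U=\sum_j(|V_j|-\kappa_j)$. Lemmas 3.2(2) and C.1 give a cover of size $U+\tilde\ell$, which proves part 1.

For part 2, (7) shows that $g=\mathbb E\,c_f-U$ satisfies (i) with $\rho=1$ and $\beta=\varepsilon/2$ for large $s$. Apply Theorem 3.3 with $a=1-\varepsilon$. ∎

## D Further Consequences

**Removing the promise.** Suppose some language lies in UP but not in RP. Fix a verifier for it that accepts at most one witness per input.

Permit only fixed parts specified by an input $x$ and $m$ distinct witness prefixes of equal length. Let $\varphi_j$ be the Cook–Levin formula stating that $x$ has a witness with the $j$th prefix. Let $s$ be a fixed polynomial in $|x|$ that bounds the lengths of these formulas.

Such fixed parts are recognizable in polynomial time and are always admissible. The search in Appendix C.3, applied to the witness for $x$, uses only these fixed parts and would place the language in RP. Hence all our lower bounds hold for efficiently recognizable classes if UP ⊄ RP.

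**Monotone separation.** Tardos [18] gave a monotone polynomial-time function that separates graphs with a large clique from graphs with a small chromatic number. Unless NP = RP, such a function need not exist for every monotone gap problem that is solvable in polynomial time.

Take $D=1$. For admissible $S$ and an integer $0\le t\le m$, consider distinguishing $\ell(H)\le t$ from $\ell(H)>t+m/2$. By (2), this can be done in polynomial time.

Suppose a deterministic polynomial-time algorithm did so with an answer that is monotone in $H$ on the whole cube. Let $g(H)$ be $m/2$ plus the least $t$ for which it answers "low". Then $g$ is monotone and $\ell\le g\le\ell+m/2$, so Theorem 3.3 gives NP = RP.
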